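# Passive and Active Testing of Linear Functions: Sharp Bounds on the Hypercube and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active tester receives $s$ random unlabelled points and pays for the labels it requests, while a passive tester pays for every point. Mehrabian showed that active testing of linear functions from $\mathbb Z_2^n$ to $\mathbb Z_2$ takes between $\Omega(n/\log n)$ and $O(n/(\varepsilon\log n))$ queries. Alon, Hod, and Weinstein obtained $\Theta(n/\log n)$ for fixed $\varepsilon$. We determine this complexity to within *one query* for every fixed $\varepsilon\le1/3$ and every superlinear, subexponential $s$. For vanishing $\varepsilon$ we determine the active and passive complexities up to a factor $1+o(1)$. We also extend the active upper bound to all finite groups, and give tight bounds whenever the range is abelian. Finally, we disprove Mehrabian's conjecture that his bounds hold under every distribution.

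**Keywords:** active property testing, linear functions, group homomorphisms, generalized Hamming weights

## 1 Introduction

Property testers are usually allowed to evaluate the unknown function wherever they like. Data for learning seldom comes this way, since the points are random and each label has a price. A *passive* tester therefore sees only labelled random points. An *active* tester, as defined by Balcan, Blais, Blum, and Yang [2], sees a larger unlabelled sample and decides which labels to request.

For linear functions from $\mathbb Z_2^n$ to $\mathbb Z_2$ under the uniform distribution, Mehrabian [11] proved that the passive query complexity is $\Omega(n)$ and $O(n+1/\varepsilon)$. He also proved that the active query complexity is $\Omega(n/\log n)$ and $O(n/(\varepsilon\log n))$. He asked to close the gaps and to treat arbitrary groups, and he conjectured that the bounds hold under every distribution. For fixed $\varepsilon$, Alon, Hod, and Weinstein [1] obtained $n+\Theta(1)$ in the passive model and $\Theta(n/\log n)$ in the active model. For a general finite domain group $G$, Goldreich and Ron [8] gave a passive tester with $O(\log|G|+1/\varepsilon)$ queries. Kelman, Meir, Nayak, and Raskhodnikova [9] replaced $\log|G|$ by the expected number of random elements needed to generate $G$.

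Our first two theorems concern the hypercube. Testers may be adaptive and have two-sided error $1/3$, and $\varepsilon$ and $s$ may depend on $n$.

**Theorem 1.** *Let $\varepsilon\le1/3$ and $1/\varepsilon=2^{o(n)}$, and put $m=\max\{n,(\ln2)/\varepsilon\}$. The query complexity of passive testing of linear functions from $\mathbb Z_2^n$ to $\mathbb Z_2$ lies between $m-O(1)$ and $m+O(\log n)$.*

For a sample of size $s$, define
$$V_r(q)=\sum_{w=0}^q\binom sw(2^r-1)^w,\qquad \tau_r=(1-2^{-r})\ln\frac{2^r-1}{2^{r-1}-1}\quad(r\ge2),$$
$$d_r=\min\{q:V_r(q)\ge2^{rn}\},\qquad d^*=\min\{q:V_2(q)\ge4^n(1-2\varepsilon)^q\}.$$
The following is our main result.

**Theorem 2.** *Let $\varepsilon\le1/3$, $s/(n+1/\varepsilon)\to\infty$, and $s=2^{o(n)}$. Let $Q$ be the query complexity of active testing of linear functions from $\mathbb Z_2^n$ to $\mathbb Z_2$ with $s$ sample points.*

*(a) If $\varepsilon n/\log s\to\infty$, and in particular if $\varepsilon$ is fixed, then $|Q-d^*|\le1$ for all large $n$.*

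*(b) In all cases,*
$$Q=(1+o(1))\inf_{r\ge2}\max\{d_r,\ \tau_r/\varepsilon\}.$$

For example, if $s=n^c$ with $c>1$, then $d_r\sim rn/((c-1)\log_2n)$ for fixed $r$. Thus for fixed $\varepsilon$,
$$Q=(2+o(1))\frac{n}{(c-1)\log_2n}.$$
The constants $\tau_r$ decrease from $\frac34\ln3$ to $\ln2$. The parameter $r$ is the number of overlapping linear dependencies that the tester checks.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for active testing of linear functions (homomorphisms) between nontrivial finite groups $G$ and $H$. All implied constants are absolute.*

*(a) If $s\ge C(\log|G|+1/\varepsilon)$, then the query complexity is*
$$O\left(\frac1\varepsilon+\frac{\log|G|}{\log(s/\log|G|)}\right).$$

*(b) Let $H$ be abelian, and let $b$ range over the divisors $b>1$ of its exponent. Put $h_b=|\mathrm{Hom}(G,\mathbb Z_b)|$ and $\nu=\max\{1,\max_b\log h_b/\log b\}$. If $1/|G|\le\varepsilon\le1/7$ and $s\ge C(\nu+1/\varepsilon)$, then the query complexity is*
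$$\Theta\left(\frac1\varepsilon+\max_b\frac{\log h_b}{\log(bs/\nu)}\right).$$

The last theorem shows that both halves of Mehrabian's conjecture are false.

**Theorem 4.** *Let $n\ge20$ and $2^{-n}\le\varepsilon\le1/7$. Under the worst distribution on $\mathbb Z_2^n$, passive testing of linear functions takes $\Theta(n/\varepsilon)$ queries, and active testing with $s\ge13n/\varepsilon$ takes $\Theta(n+1/\varepsilon)$ queries. The lower bounds hold even if the distribution is known, and the upper bounds even if it is not.*

Section 2 fixes the models and Section 3 collects facts from standard testing. Sections 4 to 7 prove Theorems 1 to 4 in order, and Section 8 lists open problems.

## 2 The Models

For functions $f,g:G\to H$ and a distribution $D$ on $G$, let $\mathrm{dist}(f,g)=\mathbb P_{x\sim D}[f(x)\ne g(x)]$. The distribution is uniform except in Section 7. We call $f$ *far* if $\mathrm{dist}(f,g)>\varepsilon$ for every linear $g$.

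**Definition 1 (Active and passive testing [2]).** An *active tester* with sample size $s$ and query complexity $q$ receives independent points $X_1,\dots,X_s\sim D$ and adaptively requests the value of $f$ at no more than $q$ of them. It accepts every linear function with probability at least $2/3$, and every far function with probability at most $1/3$. It is *passive* if $q=s$.

*Remark 1.* Suppose a procedure always accepts linear functions and accepts far functions with probability at most $1/2$. Rejecting outright with probability $1/3$, and running the procedure otherwise, gives a tester.

We write $\log$ for the base-2 logarithm and $\mathcal L_n$ for the set of linear functions from $\mathbb Z_2^n$ to $\mathbb Z_2$. On the hypercube, the sample is an $s\times n$ matrix $X$, and $f(X)$ is its column of labels. A *dependency* is a row vector $c\in\mathbb Z_2^s$ with $cX=0$, and $|c|$ denotes Hamming weight. Note that $V_r(q)$ counts the binary $r\times s$ matrices with at most $q$ nonzero columns.

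## 3 Standard Testing

We use the soundness of the test of Blum, Luby, and Rubinfeld [6], extended to nonabelian groups by Ben-Or, Coppersmith, Luby, and Rubinfeld [5].

**Lemma 1 ([5, 6]).** *Let $G,H$ be finite groups and $F:G\to H$. If $\kappa=\mathbb P_{x,y}[F(x)F(y)\ne F(xy)]<1/6$, then $\mathrm{dist}(F,g)\le2\kappa$ for some linear $g$.*

On the hypercube we use Fourier analysis, following Bellare et al. [3]. The Fourier coefficients of $(-1)^f$ are $\hat f(\ell)=1-2\,\mathrm{dist}(f,\ell)$ for $\ell\in\mathcal L_n$. Their squares sum to $1$, and if $f$ is far then all of them are below $1-2\varepsilon$. If $x_1,\dots,x_k$ are uniform subject to $\sum x_i=0$, then
$$\mathbf E\,(-1)^{f(x_1)+\dots+f(x_k)}=\sum_\ell\hat f(\ell)^k.\tag{1}$$
The active testers of [1, 11] check long dependencies of this kind. Ben-Eliezer, Kelman, Meir, and Raskhodnikova [4] showed that for odd $k\ge3$, one such check rejects a far function with probability at least $(1-(1-2\varepsilon)^{k-2})/2$. Theorem 2 requires analysing several overlapping checks together, and proving that no adaptive strategy does better.

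## 4 Passive Testing

We begin with the upper bound in Theorem 1.

> **Algorithm 1** (passive test)
> 1. Draw $q=\lceil m+2\log n\rceil$ labelled points.
> 2. Accept if and only if some linear function agrees with all the labels.

Linear functions are always accepted. A far function is accepted with probability at most $\sum_\ell((1+\hat f(\ell))/2)^q$. We split this sum into three parts.

- The largest coefficient contributes at most $(1-\varepsilon)^q\le2^{-1-1/m}\le\frac12-\frac1{4m}$.
- Every other coefficient is at most $1/\sqrt2$, and at most $q^2$ of them exceed $1/q$. Those contribute at most $q^2(0.86)^q=o(1/m)$.
- The rest contribute at most $e2^{n-q}\le e2^{n-m}/n^2\le e/(nm)$.

The total is below $1/2$ for large $n$, so Remark 1 applies.

The next lemma gives the lower bounds in both Theorems 1 and 2. For $\lambda\ge0$ put
$$u_r=1-2^{-r},\qquad\alpha_r(\lambda)=2^{-r}+u_re^{-\lambda/u_r}\quad(r\ge1),\qquad\alpha_0(\lambda)=1.$$
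Since $u(1-e^{-\lambda/u})$ is nondecreasing in $u$, the quantity $\alpha_r(\lambda)$ is nonincreasing in $r$. For $r\ge2$,
$$\alpha_r(\lambda)-\tfrac12=(\tfrac12-2^{-r})\left(e^{(\tau_r-\lambda)/u_r}-1\right).\tag{2}$$
In particular $\alpha_r(\tau_r)=1/2$, so $\tau_r$ decreases from $\tau_2<1$ to its limit $\ln2$.

**Lemma 2.** *Let $\varepsilon\le1/3$ and $q\le s=2^{o(n)}$, with $n$ large. Put $\varepsilon'=\varepsilon+2^{-n/3}$, and define $\lambda$ by $e^{-2\lambda}=(1-2\varepsilon')^q$. If there is a tester with sample size $s$ and query complexity $q$, then*

*(a) $(1-\varepsilon')^q\le\frac12+2^{-n/2}$;*

*(b) $\alpha_r(\lambda)\le\frac12+2V_{r+1}(q)2^{-(r+1)n}+2^{-n/2}$ for every $r\ge0$.*

*Proof.* Let $\ell$ be uniform in $\mathcal L_n$. Let $\xi:\mathbb Z_2^n\to\mathbb Z_2$ take the value $1$ with probability $\varepsilon'$, independently at each point. The expected distance of $\xi$ is $\varepsilon'$ from the zero function and $1/2$ from every other linear function. By Hoeffding's inequality and a union bound, $\ell+\xi$ is far except with probability at most $2^{-n}$.

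Fix the tester's coins and a sample without repeated points. We may assume that the tester queries exactly $q$ distinct points. A leaf of its decision tree is described by an index set $I$ and answers $y\in\mathbb Z_2^I$. It is reached exactly when the labels on $I$ equal $y$.

Let $W\subseteq\mathbb Z_2^I$ be the space of label vectors of linear functions. If $y\notin W$, then $\ell$ never reaches the leaf. If $y\in W$, then $\ell$ reaches it with probability $1/|W|$, and $\ell+\xi$ reaches it with probability $\mathbb P[\xi_I\in W]/|W|$.

Clearly $\mathbb P[\xi_I\in W]\ge(1-\varepsilon')^q$. For a second bound, note that $W^\perp$ is the space of dependencies supported in $I$, and let $k$ be its dimension. Each coordinate is nonzero in at most half of $W^\perp$. So for $k\ge1$ the nonzero words have average weight at most $q/(2u_k)$, and convexity gives
$$\mathbb P[\xi_I\in W]=2^{-k}\sum_{c\in W^\perp}(1-2\varepsilon')^{|c|}\ge\alpha_k(\lambda).$$
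This also holds for $k=0$.

If some $I$ of size $q$ has $k>r$, then $AX=0$ for some full-rank $(r+1)\times s$ matrix $A$ with at most $q$ nonzero columns. This has probability at most $\zeta=V_{r+1}(q)2^{-(r+1)n}$. The sample has a repeated point with probability at most $s^22^{-n}$. Summing over accepting leaves and averaging over coins and samples, we get
$$\tfrac13+2^{-n}\ge\alpha_r(\lambda)\left(\tfrac23-\zeta-s^22^{-n}\right).$$
This implies (b). The same argument with $(1-\varepsilon')^q$ in place of $\alpha_r(\lambda)$, and with $\zeta=0$, gives (a). □

Now consider a passive tester, so $s=q$ and $V_1(q)=2^q$. Part (b) with $r=0$ gives $q\ge n-2$. Since $-\ln(1-\varepsilon')\le\varepsilon'/(1-\varepsilon')$ and $1/\varepsilon=2^{o(n)}$, part (a) gives
$$q\ge(\ln2)/\varepsilon-O(1).\tag{3}$$
This proves Theorem 1. Inequality (3) holds for active testers as well.

## 5 Active Testing

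Throughout this section we assume the hypotheses of Theorem 2. Put
$$\rho=\frac{s-n}{n+1}\to\infty,\qquad M=\inf_{r\ge2}\max\{d_r,\tau_r/\varepsilon\}.$$
The number $d_r$ is the first-moment estimate for the $r$-th generalized Hamming weight [12] of the code of dependencies. We first record its basic properties.

**Lemma 3.** *(a) $n/(1+\log s)\le d_r\le d_{r+1}\le n$, and $d_r=o(n)$ for fixed $r$.*

*(b) $V_r(q)\ge\rho V_r(q-1)$ for $1\le q\le n+1$.*

*(c) $d^*=(1-o(1))d_2$.*

*Proof.* (a) We have $(s/q)^q\le V_r(q)\le(2s)^{rq}$ and $V_r(n)\ge2^{rn}$. These give the outer bounds, and also $d_r\le\lceil rn/\log(s/n)\rceil$. Deleting any row of a matrix counted by $V_{r+1}(q)$ leaves one counted by $V_r(q)$. The Loomis–Whitney inequality therefore gives $V_{r+1}(q)^r\le V_r(q)^{r+1}$, so $d_r\le d_{r+1}$.

(b) The ratio of the $w$-th term of $V_r$ to the preceding one is $(2^r-1)(s-w+1)/w$. This is at least $\rho$ for $w\le n+1$.

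(c) Clearly $d^*\le d_2$. If $d^*<d_2$, then (b) gives $4^n3^{-d_2}\le V_2(d^*)<\rho^{d^*-d_2+1}4^n$. Hence $d_2-d^*\le1+d_2\log3/\log\rho$, and $d_2\to\infty$ by (a). □

**The lower bounds.** We first show that $Q\ge d^*-1$, for all $\varepsilon$ under consideration. Otherwise there is a tester with $q=d^*-2$ queries. By Lemma 3(b) and the definition of $d^*$, we have $V_2(q)\le4^n(1-2\varepsilon)^q/\rho$. Lemma 2(b) with $r=1$ then says
$$\tfrac12(1-2\varepsilon')^q\le2(1-2\varepsilon)^q/\rho+2^{-n/2}.$$
This is false for large $n$, because $(1-2\varepsilon')^q\sim(1-2\varepsilon)^q\ge3^{-q}=2^{-o(n)}$.

For part (b), note that $M\ge d_2\to\infty$. Fix $\eta>0$ and suppose that a tester makes $q\le(1-\eta)M$ queries. If $d_r<M$ for all $r\ge2$, then $M\le\tau_r/\varepsilon$ for all $r\ge2$. So $M\le(\ln2)/\varepsilon$, contradicting (3).

Otherwise let $r\ge1$ be least with $d_{r+1}\ge M$. The case $r=1$ contradicts $Q\ge d^*-1$ and Lemma 3(c). If $r\ge2$, then $d_r<M$, so $M\le\tau_r/\varepsilon$. Hence $\varepsilon=o(1)$ and
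$$\lambda=(1+o(1))\varepsilon q\le(1-\eta/2)\tau_r.$$
By (2), $\alpha_r(\lambda)\ge\frac12+\frac{\eta\ln2}8$. But $V_{r+1}(q)2^{-(r+1)n}\le\rho^{1-\eta M}=o(1)$ by Lemma 3(b). This contradicts Lemma 2(b).

**The testers.** Fix $r\ge2$, and let $q=o(s)$ satisfy $q\ge(1-o(1))d_r$. Let $\mathcal A$ be the set of binary $r\times s$ matrices such that:

- exactly $q$ columns are nonzero;
- each nonzero vector of $\mathbb Z_2^r$ occurs as a column $q/(2^r-1)\pm q^{2/3}$ times;
- the first row has odd weight.

These matrices have rank $r$. For $q$ independent uniform nonzero columns, the second condition has probability $1-o(1)$ and the third has probability $\frac12+o(1)$. Hence
$$|\mathcal A|=(\tfrac12+o(1))\binom sq(2^r-1)^q=(\tfrac12+o(1))\big(V_r(q)-V_r(q-1)\big).\tag{4}$$
Let $Z$ be the number of $A\in\mathcal A$ with $AX=0$, and let $\mu=\mathbf EZ=|\mathcal A|2^{-rn}$.

> **Algorithm 2** (rank-$r$ test with $q$ queries)
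> 1. If $Z=0$, accept.
> 2. Choose $A\in\mathcal A$ with $AX=0$ uniformly at random.
> 3. Query the points indexed by its nonzero columns. Accept if and only if $Af(X)=0$.

For part (a) we must work with $q=d^*+1$, where a suitable matrix may exist only with small probability. A single dependency almost reaches the threshold $1/2$ of Remark 1, and the occasional rank-2 test makes up the difference.

> **Algorithm 3** (test with $q=d^*+1$ queries; here $r=2$)
> 1. With probability $\pi=\min\{1,Z/(160(1+\mu))\}$, run Algorithm 2 and return its answer.
> 2. Otherwise let $k$ be the odd member of $\{q-1,q\}$. Choose a uniformly random dependency $c$ of weight $k$, accepting if there is none. Query its support, and accept if and only if $cf(X)=0$.

Both algorithms always accept linear functions. Fix a far function $f$. Let $a_r(X)$ be the acceptance probability of Algorithm 2 given $X$, and let $a_1(X)$ be that of step 2 of Algorithm 3. The analysis rests on three lemmas, whose error terms are uniform in $f$ and in $A\in\mathcal A$.

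**Lemma 4.** $\mathbb P[Af(X)=0\mid AX=0]\le\alpha_r(\varepsilon q)+o(1)$.

**Lemma 5.** $\mathbf E[Z\mid AX=0]\le(1+o(1))\mu+2^{r^2}$.

**Lemma 6.** *With the parameters of Algorithm 3, let $\sigma=\frac12+\frac12\sum_\ell\hat f(\ell)^k$. Then $|\mathbf Ea_1-\sigma|\le2^{-n/3}$ and $\mathbf E[a_1\mid AX=0]=\sigma+o(1)$.*

We also use a standard planting identity. Let $E_1,\dots,E_N$ be events of equal positive probability, and let $Z'$ count those that occur. Let $Y_1,\dots,Y_N$ be $[0,1]$-valued random variables. Let $a$ be the average of the $Y_i$ over the events that occur, with $a=1$ if there are none. Since $Z'a=\sum_iY_i1_{E_i}$,
$$\mathbf E\Big[\frac{Z'}{\mathbf EZ'}\,a\Big]=\frac1N\sum_i\mathbf E[Y_i\mid E_i],\qquad\Big|\mathbf Ea-\mathbf E\Big[\frac{Z'}{\mathbf EZ'}\,a\Big]\Big|\le\frac{\sqrt{\mathbf{Var}Z'}}{\mathbf EZ'}.\tag{5}$$
Write $\mathbf E^*[Y]=\mathbf E[ZY/\mu]$. This is the average over $A\in\mathcal A$ of $\mathbf E[Y\mid AX=0]$. By (5) and Lemma 4,
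$$\mathbf E^*a_r\le\alpha_r(\varepsilon q)+o(1).\tag{6}$$

We deduce the upper bounds first and prove the lemmas afterwards.

*Upper bound in Theorem 2(b).* Fix $\eta>0$, and choose $R$ with $\tau_R\le(1+\eta)\ln2$. Since $d_r$ is nondecreasing, some $r$ with $2\le r\le R$ has $M_r:=\max\{d_r,\tau_r/\varepsilon\}\le(1+\eta)M$. Run Algorithm 2 with $q=\lceil(1+\eta)M_r\rceil$.

We have $d_r+1\le q=o(s)$, and $\binom sq(2^r-1)^q$ increases with $q$ in this range. So (4) and Lemma 3(b) give $\mu\ge(\frac12-o(1))(\rho-1)\to\infty$. By Lemma 5, $\mathbf{Var}Z/\mu^2=\mathbf E^*Z/\mu-1=o(1)$. Now (5), (6) and (2) give
$$\mathbf Ea_r\le\alpha_r((1+\eta)\tau_r)+o(1)<\tfrac12.$$
By Remark 1, $Q\le(1+\eta)^2M+1$ for large $n$. □

*Upper bound in Theorem 2(a).* Run Algorithm 3. Here $\varepsilon q\to\infty$ by Lemma 3, so $\delta=(1-2\varepsilon)^q$ tends to zero. Also $\delta\ge2^{-o(n)}$. By (4) and Lemma 3(b), $\mu\ge(\frac12-o(1))(\rho-1)\delta$. Therefore $\theta=\mu/(160(1+\mu))$ satisfies $\theta/\delta\to\infty$.

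Write $\pi=\theta(Z/\mu)\varphi$, where $\varphi\in[0,1]$ equals $1$ unless $Z>160(1+\mu)$. Lemma 5 gives $\mathbf E^*Z\le16(1+\mu)$, so $\mathbf E^*[1-\varphi]\le1/10$ by Markov's inequality. By (6) and Lemma 6, the acceptance probability is
$$\mathbf Ea_1+\theta\,\mathbf E^*[\varphi(a_2-a_1)]\le\sigma+2^{-n/3}+\theta\left(\tfrac14-\sigma+\tfrac1{10}+o(1)\right).$$
Since $k$ is odd, $\sigma\le\frac12+\frac12(1-2\varepsilon)^{k-2}\le\frac12+14\delta$. So the acceptance probability is at most
$$\tfrac12+14\delta+2^{-n/3}-\theta/10<\tfrac12.$$
By Remark 1, $Q\le d^*+1$. □

It remains to prove the three lemmas. We use the following fact from linear algebra. Suppose $X$ is uniform subject to all words of a space $U$ being dependencies. Then its rows indexed by a set $J$ are uniform subject only to the words of $U$ supported in $J$.

*Proof (of Lemma 4).* Let $U$ be the row space of $A$. Every nonzero $c\in U$ has weight $(1+o(1))q/(2u_r)$. Since every nonzero column occurs in $A$, no other nonzero word of $U$ is supported inside the support of $c$. So the points on that support are uniform subject to having sum zero. By (1), the probability in question equals
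$$2^{-r}\sum_{c\in U}\mathbf E\big[(-1)^{cf(X)}\mid AX=0\big]=2^{-r}\Big(1+\sum_\ell\hat f(\ell)^2P(\hat f(\ell))\Big),$$
where $P(t)=\sum_{c\in U\setminus\{0\}}t^{|c|-2}$. It suffices to show that $P(t)\le(2^r-1)e^{-\varepsilon q/u_r}+o(1)$ on $[-1,1-2\varepsilon]$.

For $t\ge0$, each term is at most $e^{-(1-o(1))\varepsilon q/u_r}=e^{-\varepsilon q/u_r}+o(1)$. For $t<0$, recall that $U$ contains a word of odd weight, so exactly half of its words have odd weight. Pair each nonzero even word with its own odd word. The one unpaired term is negative. Each pair contributes $|t|^i-|t|^j\le|i-j|/\min\{i,j\}=o(1)$, where $i,j$ are the two exponents. Thus $P(t)\le o(1)$. □

The next proof is a second-moment calculation. A related one is used for generalized covering codes in [10].

*Proof (of Lemma 5).* First,
$$rn\le\log V_r(d_r)\le d_r\log(2^res/d_r)\le(1+o(1))\,q\log(s/q).\tag{7}$$
Here we used $V_r(d)\le\binom sd2^{rd}$, $d_r\le(1+o(1))q$, and $s/q\to\infty$.

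If the row spaces of $A$ and $A'\in\mathcal A$ meet in dimension $j$, then $\mathbb P[A'X=0\mid AX=0]=2^{-(r-j)n}$. The matrices with $j=0$ contribute at most $\mu$. Those with $j=r$ contribute at most $2^{r^2}$.

Let $0<j<r$. Every $j$-dimensional subspace of the row space of $A$ has support of size $w=(u_j/u_r+o(1))q\le q$. Each row space has $O(1)$ subspaces, and $\mathcal A$ is invariant under column permutations. So the fraction of $A'$ whose row space contains a given such subspace is $O(1)/\binom sw$. By (7),
$$\log\binom sw\ge w\log(s/q)\ge(ru_j/u_r-o(1))n.$$
Strict concavity of $1-2^{-x}$ gives $ru_j/u_r>j$. Hence these matrices contribute at most $2^{-\Omega(n)}\mu$. □

*Proof (of Lemma 6).* The expected number of dependencies of weight $k$ is $\mu_1=\binom sk2^{-n}$. By (7) with $r=2$, we have $\mu_1\ge2^{(1-o(1))n}$. The events $cX=0$ are pairwise independent, so (1) and (5) give $|\mathbf Ea_1-\sigma|\le\mu_1^{-1/2}\le2^{-n/3}$.

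Now condition on $AX=0$, and let $U$ be the row space of $A$. Call a vector of weight $k$ *generic* if its support contains the support of no nonzero word of $U$. At most a fraction $3k/s=o(1)$ of the vectors are not generic. So the expected number of non-generic dependencies is at most $o(\mu_1)+3$.

Each generic $c$ is a dependency with probability $2^{-n}$, and the events for $c$ and $c'$ are independent unless $c+c'\in U$. Thus the number of generic dependencies has mean $(1-o(1))\mu_1$ and variance at most $4\mu_1$. Restricting the choice in step 2 to generic vectors therefore changes the acceptance probability by $o(1)$.

For generic $c$, the only nonzero word of $U+\langle c\rangle$ supported inside the support of $c$ is $c$ itself. So $\mathbb P[cf(X)=0\mid AX=0,\ cX=0]=\sigma$ by (1). Applying (5) to the generic vectors finishes the proof. □

## 6 Arbitrary Groups

We reduce testing to a covering problem. For a finite group $G$, let $\mathrm{cov}(G,s)$ be the least $q$ with the following property. For independent uniform $z,X_1,\dots,X_s\in G$, with probability at least $499/500$ the element $z$ lies in a subgroup generated by at most $q$ of the $X_i$.

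**Lemma 7.** *Let $N$ be a normal subgroup of $G$ contained in the kernel of every linear function $G\to H$. Suppose $q=\mathrm{cov}(G/N,s)$ is finite, and let $T=\lceil1/\varepsilon\rceil$. Then there is a tester with sample size $s+40T$ and query complexity $200q+40T$.*

*Proof.* Call $z\in G$ *covered* if it equals, modulo $N$, a word in at most $q$ of the first $s$ sample points. Fix such a word for each covered $z$, and let $F(z)$ be the same word in the labels of those points. Put $F(z)=1$ if $z$ is not covered. Evaluating $F$ costs at most $q$ queries.

> **Algorithm 4** (active tester for groups)
> 1. Repeat steps 2 and 3 forty times, and accept if no round rejects.
> 2. Choose $x,y\in G$ uniformly using internal coins, and query $T$ unused sample points $v_1,\dots,v_T$.
> 3. Check that $F(x)F(y)=F(xy)$, that $F(v_1)=f(v_1)$, and that $F(v_1\cdots v_T)=f(v_1)\cdots f(v_T)$. Skip any check that needs $F$ at an uncovered point. Reject if a check fails.

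If $f$ is linear, then $F=f$ on covered points and the algorithm accepts.

Let $f$ be far. With probability at least $9/10$, at most a fraction $0.02$ of $G$ is uncovered. Fix such a sample, and suppose that a round rejects with probability at most $0.05$. Then $F(x)F(y)\ne F(xy)$ with probability at most $0.11$. By Lemma 1, $\mathrm{dist}(F,g)\le0.22$ for some linear $g$.

Let $p_j$ be the probability that $f(v_1)\cdots f(v_j)\ne g(v_1)\cdots g(v_j)$. The last two checks show that $p_1,p_T\le0.05+0.02+0.22=0.29$. Also $p_1>\varepsilon$, since $f$ is far. We now use a recurrence, as in [9]. Equal prefixes become unequal when $f$ and $g$ differ at the next point, and unequal prefixes stay unequal when they agree there. Hence
$$p_{j+1}\ge(1-p_j)p_1+p_j(1-p_1).$$
It follows that $p_T\ge\frac12(1-(1-2p_1)^T)\ge\frac12(1-e^{-2})>0.29$, a contradiction.

So $f$ is accepted with probability at most $0.1+0.95^{40}<1/3$. □

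*Proof (of Theorem 3(a)).* Put $L=\lceil\log(500|G|)\rceil$, $t=\lfloor s/(2L)\rfloor\ge2$, and $k=\lceil L/\log t\rceil$. Take $k$ blocks of $t$ sample points, and form the $t^k$ ordered products that use one point from each block. These are uniform and pairwise independent, as one sees by exposing last a block in which two products differ.

By Chebyshev's inequality, a given element is missed with probability at most $|G|/t^k\le1/500$. So $\mathrm{cov}(G,\lfloor s/2\rfloor)\le k$, and we apply Lemma 7 with $N$ trivial. □

For part (b), let $m$ be the exponent of $H$. Let $B=G/N$, where $N$ is generated by all commutators and $m$-th powers. We write $B$ additively. For $b\mid m$ it has exactly $h_b=|B/bB|$ characters of order dividing $b$. Put
$$\Lambda=\max_b\frac{\log h_b}{\log(bs/\nu)}.$$

*Proof (of the upper bound in Theorem 3(b)).* Let $t=\lfloor s/(48\nu)\rfloor\ge1$ and $k=\lceil\max_b\log h_b/\log(bt)\rceil+10$. Then $k\le12\nu$ and $k=O(1+\Lambda)$. Take $k$ sample points $X_1,\dots,X_k$ and $k$ further blocks of $t$ points, at most $s/2$ points in all. Given the sample, consider the random element
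$$W=\sum_{j=1}^k(a_jX_j+Y_j)\in B,$$
where independently $a_j$ is uniform in $\mathbb Z_m$ and $Y_j$ is uniform in block $j$.

Let $\chi$ be a character of order $b>1$. The conditional mean of $\chi(W)$ is the product of the indicators of $\chi(X_j)=1$ and the block averages of $\chi$. Its squared modulus therefore has expectation $(bt)^{-k}$. By Parseval's identity, the fraction of $B$ outside the support of $W$ is at most the sum of these squared moduli over the nontrivial characters. That sum has expectation at most
$$\sum_bh_b(bt)^{-k}\le\sum_{b\ge2}b^{-10}<1/500.$$
So $\mathrm{cov}(B,\lfloor s/2\rfloor)\le2k$, and Lemma 7 applies. □

For the lower bounds, call an index set $I$ *redundant* in a quotient of $G$ if, in that quotient, some $X_i$ with $i\in I$ lies in the subgroup generated by the others. We also use the following observation. If $f(x)f(y)\ne f(xy)$ for all $x,y$, then $f$ has distance at least $1/2$ from every linear function. Indeed, the set $S$ on which they agree is disjoint from $xS$ for each $x\in S$.

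*Proof (of the lower bound in Theorem 3(b)).* The bound $\Omega(1/\varepsilon)$ is standard. Change the zero function on a random set of $\lfloor\varepsilon|G|\rfloor+1\le2\varepsilon|G|$ points. The result is far, since distinct linear functions have distance at least $1/2$. A tester with $q$ queries notices the change with probability at most $2\varepsilon q$, so $q\ge1/(6\varepsilon)$.

We may now assume that $\Lambda$ exceeds a large constant. Let $b$ attain the maximum defining $\Lambda$, and put $h=h_b=(bs/\nu)^\Lambda\ge2^\Lambda$. Let $q=\lfloor\gamma\Lambda\rfloor\ge\gamma\Lambda/2$ for a small absolute constant $\gamma$. The divisor attaining $\nu$ shows that $\Lambda\ge\nu/(1+\log(s/\nu))$, and so $s/\Lambda\le(s/\nu)^2$.

For each prime $p\mid b$, let $b_p$ be the largest power of $p$ dividing $b$, and let $B_p=B/b_pB$. Then $\prod_p|B_p|=h$, and the images of a uniform element in the groups $B_p$ are independent and uniform. Give $p$ the weight $\log|B_p|/\log h$, so that the weights sum to $1$.

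A fixed set of size $q$ is redundant in $B_p$ with probability at most $qb_p^{q-1}/|B_p|\le b_p^{2q}/|B_p|$. Call the sample *bad* if some set of size $q$ is redundant for primes of total weight at least $1/10$. There are at most $b$ sets of primes. So the sample is bad with probability at most
$$(es/q)^qb^{2q+1}h^{-1/10}\le(2e/\gamma)^q(bs/\nu)^{3q}h^{-1/10}\le h^{\gamma(3+\log(2e/\gamma))-1/10}\le\tfrac1{20},$$
when $\gamma$ is small and $\Lambda$ is large.

Embed $\mathbb Z_b$ in $H$, and let $z_p\in\mathbb Z_b$ have order $p$. Choose $g$ uniformly from $\mathrm{Hom}(G,\mathbb Z_b)$, and choose $p$ according to the weights. By the observation above, $f=g+z_p$ is far.

Suppose $I$ is not redundant in $B_p$. Then every integer relation among the $X_i$, $i\in I$, in $B_p$ has all coefficients divisible by $p$. So $X_i\mapsto z_p$ defines a homomorphism on the subgroup they generate. It extends to a homomorphism $B_p\to\mathbb Z_{b_p}\le\mathbb Z_b$, because characters extend from subgroups. Adding it to $g$ preserves the law of $g$. Hence $g$ and $g+z_p$ have identically distributed labels on $I$.

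Fix the coins of a $q$-query tester and a sample that is not bad. Every leaf is then reached by $f$ with at least $9/10$ of the probability with which it is reached by $g$. So $f$ is accepted with probability at least $\frac9{10}(\frac23-\frac1{20})>\frac13$, a contradiction. □

Lemma 7 is also tight for every $p$-group, abelian or not, when the range is chosen in the worst case and constant factors in the sample size are ignored.

**Proposition 1.** *Let $G$ be a finite $p$-group, $H=\mathbb Z_p\wr G$, and $\varepsilon<1/2$. If there is a tester with sample size $s$ and query complexity $q$, then $\mathrm{cov}(G,84s)\le q$.*

*Proof.* Write $H=\mathbb Z_p^G\rtimes G$, with $(x\cdot v)(y)=v(x^{-1}y)$. For uniform $v\in\mathbb Z_p^G$, the function $g_v(x)=(x\cdot v-v,\,x)$ is linear. By the observation above, $f_v(x)=(\mathbf 1+x\cdot v-v,\,x)$ is far, where $\mathbf 1$ is the all-ones vector.

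Suppose $I$ is not redundant in $G$, and let $K=\langle X_i:i\in I\rangle$. By Burnside's basis theorem, these generators map to a basis of the Frattini quotient of $K$. So some homomorphism $\chi:K\to\mathbb Z_p$ sends them all to $1$. Define $u(kt)=-\chi(k)$, for $k\in K$ and $t$ in a fixed set of right coset representatives. Then $x\cdot u-u=\chi(x)\mathbf 1$ for $x\in K$, so $f_v$ and $g_{v+u}$ agree on $I$. Thus $f_v$ and $g_v$ have identically distributed labels on $I$. It follows that the sample contains a redundant set of size at most $q$ with probability at least $1/3$.

Let $S(X)$ be the union of the subgroups generated by at most $q-1$ sample points. Consider the event that there is such a redundant set and that $S(X)$ has density below $1/(6s)$. On this event some $X_i$ lies in a set of density below $1/(6s)$ determined by the other points. So the event has probability at most $1/6$, and $S(X)$ has density at least $1/(6s)$ with probability at least $1/6$.

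Among $42$ independent samples, one has this property except with probability at most $(5/6)^{42}$. The translates of its set $S(X)$ by $42s$ further points miss a given element with probability at most $e^{-7}$. These two bounds sum to less than $1/500$. □

## 7 Arbitrary Distributions

We prove Theorem 4, starting with the upper bounds. With $q=\lceil(n+2)/\varepsilon\rceil$ points, the test in Algorithm 1 accepts a far function with probability at most $2^n(1-\varepsilon)^q<1/3$ under any distribution.

In the active model, let $W$ be the span of the first $\lceil12n/\varepsilon\rceil$ sample points. The probability that the next point enlarges the span is nonincreasing, and these probabilities sum to at most $n$. So the mass outside $W$ has expectation at most $\varepsilon/12$, and it is at most $\varepsilon/2$ with probability at least $5/6$.

Query a basis of $W$ from the sample, and extend its labels to a linear function $g$. Then compare $f$ with $g$ on those of $\lceil4/\varepsilon\rceil$ further points that lie in $W$, rejecting on any disagreement. A linear function always passes. If $f$ is far and the mass outside $W$ is at most $\varepsilon/2$, then each further point reveals a disagreement with probability more than $\varepsilon/2$. The error is at most $1/6+e^{-2}<1/3$, and the number of queries is $O(n+1/\varepsilon)$.

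For the lower bounds, choose $10n$ vectors such that any $\lfloor n/10\rfloor$ of them are linearly independent. Random vectors fail this with probability at most $(100e)^{n/10}2^{-n}<1$. Since $n\ge20$, the vectors are distinct and nonzero. Call this set $S$.

There is a function $\xi$, zero outside $S$, that disagrees with every linear function on more than a quarter of $S$. Indeed, random values on $S$ fail with probability at most $2^ne^{-5n/4}<1$. Let $D$ spread mass $4\varepsilon$ uniformly over $S$ and put the rest on $0$. Such padding by a dummy point is standard; see [7]. Under $D$, the function $\ell+\xi$ is far for every $\ell\in\mathcal L_n$.

Let $\ell$ be uniform. Both $\ell$ and $\ell+\xi$ vanish at $0$, and both have independent uniform labels on any $\lfloor n/10\rfloor$ points of $S$. So a tester must see more than $n/10$ labels in $S$ with probability at least $1/3$.

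An active tester therefore needs more than $n/10$ queries, however large its sample is. A passive tester needs $40\varepsilon q/n\ge1/3$ by Markov's inequality, that is, $q\ge n/(120\varepsilon)$. The remaining bound $\Omega(1/\varepsilon)$ holds already under the uniform distribution, by the argument in Section 6. This proves Theorem 4. □

## 8 Future Work

Theorem 2 assumes that the sample is much larger than $n+1/\varepsilon$. For samples of size a large constant times $n+1/\varepsilon$, Theorem 3 gives the order of the query complexity, but we do not know the leading constant.

For nonabelian ranges we have a general upper bound, and a matching lower bound only for $p$-groups with a worst-case range. A formula valid for every pair $(G,H)$ remains open.

Finally, Algorithms 2 to 4 search the sample exhaustively, and we make no claim about their running time. It would be interesting to know whether $o(n)$ queries suffice on the hypercube for a tester that runs in polynomial time.

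## References

1. N. Alon, R. Hod, and A. Weinstein. On active and passive testing. *Combinatorics, Probability and Computing*, 25(1), 2016. arXiv:1307.7364.
2. M.-F. Balcan, E. Blais, A. Blum, and L. Yang. Active property testing. In *Proceedings of FOCS 2012*. arXiv:1111.0897.
3. M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan. Linearity testing in characteristic two. *IEEE Transactions on Information Theory*, 42(6):1781–1795, 1996.
4. O. Ben-Eliezer, E. Kelman, U. Meir, and S. Raskhodnikova. Property testing with online adversaries. In *Proceedings of ITCS 2024*. arXiv:2311.16566.
5. M. Ben-Or, D. Coppersmith, M. Luby, and R. Rubinfeld. Non-abelian homomorphism testing, and distributions close to their self-convolutions. *Random Structures & Algorithms*, 32(1):49–70, 2008.
6. M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47(3):549–595, 1993.
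7. X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel, and R. A. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.
8. O. Goldreich and D. Ron. On sample-based testers. *ACM Transactions on Computation Theory*, 8(2), 2016.
9. E. Kelman, U. Meir, D. Nayak, and S. Raskhodnikova. Homomorphism testing with resilience to online manipulations. arXiv:2511.23363, 2025.
10. H. Li, C. Shangguan, and H. Wei. The optimal asymptotic rate of generalized covering codes. arXiv:2608.24856, 2026.
11. A. Mehrabian. Passive and active testing of linear functions over the Boolean hypercube. ICALP 2013 Satellite Workshop on Learning Theory and Complexity.
12. V. K. Wei. Generalized Hamming weights for linear codes. *IEEE Transactions on Information Theory*, 37(5):1412–1418, 1991.
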